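# The exact price of a monotonically misestimated noise covariance in multi-parameter regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blockwise Tikhonov regularization needs the noise covariance only through its block traces. We ask how much accuracy must be lost when these traces are wrong by an unknown factor that is nondecreasing along the blocks and possibly unbounded. We consider one data set in the singular basis, blocks whose condition numbers tend to one, and noise whose block energies concentrate. The approximate covariance must still predict an infinite variance for the unregularized solution.

The answer is an explicit number $\Gamma\in[1,\infty]$. A parameter choice that does not use the noise level satisfies an oracle inequality with any constant above $\Gamma$, for all solutions. For a bounded factor, $\Gamma=1$. For an unbounded factor, $\Gamma$ is finite exactly under a doubling condition, and no method that stays bounded on every pure noise of this kind attains a constant below $\Gamma$.

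**AMS-Classification:** Primary 62G05; Secondary 62G20, 65J20

**Keywords:** Multi-Parameter Regularization, Misspecified Covariance, Oracle Inequality, Sharp Constants

## 1 Introduction

Let $A:\mathcal X\to\mathcal Y$ be an injective compact operator between infinite-dimensional real Hilbert spaces. Its singular system is given by $A\varphi_i=s_i\psi_i$, $s_1\ge s_2\ge\dots>0$. An element $x_0$ is to be estimated from

$$y=Ax_0+\delta\xi, \tag{1}$$

where $\delta>0$ and $\xi$ is a centered random noise, understood in the weak sense, with bounded covariance operator $K^2$.

Fix integers $0=m_0<m_1<\dots$. Let $Q_n$ and $S_n$ be the orthogonal projections onto the spans of the $\psi_i$ and of the $\varphi_i$, respectively, with $m_n<i\le m_{n+1}$. We observe $Q_0y,\dots,Q_My$ once. The multi-parameter Tikhonov scheme of Bauer and Pereverzev [BP05] treats each block separately:

$$x_{\vec\alpha}=\sum_{n=0}^M x^n_{\alpha_n},\qquad x^n_\alpha=(\alpha I+A^*A)^{-1}A^*Q_ny . \tag{2}$$

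We allow $\alpha\in[0,\infty]$, with $x^n_\infty=0$.

In applications such as satellite geodesy, only a rough approximation $\widetilde K^2$ of $K^2$ is available. With $\lambda_n=s_{m_n+1}^2$ put

$$t_n=\operatorname{tr}(Q_nK^2Q_n),\quad \tilde t_n=\operatorname{tr}(Q_n\widetilde K^2Q_n),\quad \rho_n=\frac{t_n}{\tilde t_n},\quad a_n=\frac{\tilde t_n}{\lambda_n}. \tag{3}$$

All traces are assumed positive. The unknown number $\rho_n$ is the factor by which the noise in block $n$ is misestimated. The known number $a_n$ is the predicted noise in that block after inversion.

The theory in [BP05] assumes that the traces are *similar*, that is, $d_0^2\le\rho_n\le d_1^2$, and the parameter choice there uses $d_1$. The experiments in [BP05] go further. They replace block variances $4^{-n}$ by $p^{-n}$, so that $\rho_n=(p/4)^n$ grows exponentially. The scheme survives $p=5$ and fails at $p=5.5$. This leads to our question: *how much of the loss caused by a growing factor $\rho_n$ is unavoidable?*

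For Gaussian noise with known covariance, blockwise shrinkage attains the oracle risk with leading constant one [CT02]. Golubev [Gol11] obtains constant one, relative to a penalized oracle, for white noise of unknown level. An unknown covariance can be handled with repeated measurements [HJP20]. From a single measurement, heuristic rules attain the oracle up to a constant on average over random solutions [BR08], or for self-similar solutions under white noise [Jah22]. Without such conditions on the solution, the rates proved under Muckenhoupt-type noise conditions are in general not optimal [KN08, KPP18]. We know of no earlier result that determines the best constant, over all solutions, when the shape of the covariance is wrong.

We answer the question for nondecreasing $\rho$, under the block and concentration assumptions of Section 2. For unbounded $\rho$ the price is

$$\Gamma(\rho)=\limsup_{N\to\infty}\frac{\sum_{n\le N}a_n(\rho_N-\rho_n)}{\sum_{n\le N}a_n(\rho_N-\rho_n)\,\rho_n/\rho_N}. \tag{4}$$

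For bounded $\rho$ we put $\Gamma(\rho)=1$. One rule, which knows neither $\delta$ nor $\rho$, attains every constant above $\Gamma(\rho)$ (Theorem 2.5). For unbounded $\rho$, no stable method improves on this at even one noise distribution (Theorem 3.2). For the infinite-dimensional version of the experiment above, with subdivided blocks, the price at $p=5.5$ is about $1.38$, and it is finite for $4\le p<1024$.

## 2 A multi-parameter scheme with estimated noise levels

Throughout we assume

$$\kappa_n:=\frac{s_{m_n+1}^2}{s_{m_{n+1}}^2}\to1,\qquad \sum_n a_n=\infty . \tag{5}$$

The first condition concerns the choice of blocks. The second says that, according to $\widetilde K$, regularization is needed.

Fix tolerances $1/10\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$ tending to zero. Put $\chi_n=\|Q_n\xi\|^2/t_n$ and

$$p_n(\varepsilon)=\mathbb P\{|\chi_n-1|>\varepsilon\}+\sup_{\|f\|=1}\mathbb P\{|\langle f,Q_n\xi\rangle|>\varepsilon\sqrt{t_n}\},\qquad \pi_n=\sum_{k\ge n}p_k(\varepsilon_k).$$

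We call $\xi$ *concentrated* if $\sum_np_n(c\varepsilon_n)<\infty$ for every $c>0$. We call it *admissible* if, in addition, $\rho$ is nondecreasing. The noise need not be Gaussian, and the dependence between blocks is arbitrary. Section 4 gives a simple sufficient condition for concentration.

The benchmark is the best scheme (2) for someone who knows $x_0$, $\delta$ and $K$, and who observes all blocks:

$$R(x_0,\delta)=\sum_{n\ge0}R_n,\qquad R_n=\inf_{\alpha}\mathbb E\|x^n_\alpha-S_nx_0\|^2 .$$

Let $M'$ be the largest index with $\sum_{n=M'}^Ma_n\ge\frac12\sum_{n=0}^Ma_n$. By (5), $M'\to\infty$ as $M\to\infty$. The discretization error is measured by

$$T_M(x_0)=\sum_{n\ge M'}\|S_nx_0\|^2 .$$

A *method* $\hat x$ is any measurable function of the observed blocks, which may also depend on $M$ and $\delta$. It *attains the constant $C$ at $\xi$* if for every $\eta>0$ there is $C'$ such that, for each $M$, $\delta$ and $x_0$,

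$$\|\hat x-x_0\|^2\le C\,R(x_0,\delta)+C'\bigl(\delta^2+T_M(x_0)\bigr) \tag{6}$$

with probability at least $1-\eta$. It is *stable at $\xi$* if this holds for $x_0=0$. Stability thus means that, on pure noise, $\|\hat x\|/\delta$ is bounded in probability, uniformly in $M$ and $\delta$.

We now describe the parameter choice. The expectation of $\|Q_ky\|^2/\tilde t_k$ is at least $\delta^2\rho_k$. For nondecreasing $\rho$, every later block therefore gives an upper estimate of the noise in block $n$, and we take the smallest one:

$$\hat\delta_n^2=D\,\theta_n\,\tilde t_n\min_{n\le k\le M}\frac{\|Q_ky\|^2}{\tilde t_k},\qquad \theta_n=\frac{1+2\varepsilon_n}{1-2\varepsilon_n}. \tag{7}$$

Our main case is $D=1$. Values $D>1$ will serve for non-monotone $\rho$. In (2) we use

$$\hat\alpha_n=\frac{\lambda_n\hat\delta_n^2}{\|Q_ny\|^2-\hat\delta_n^2}\quad\text{if }\|Q_ny\|>\hat\delta_n,\qquad \hat\alpha_n=\infty\quad\text{otherwise}. \tag{8}$$

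**Remark**

Given the noise levels, (8) is a Tikhonov version of the penalized blockwise Stein rule of [CT02]. Estimating a noise floor by minima of observed energies is familiar from speech processing [Mar01]. Weighted block energies are also minimized in [BR08], in order to select a cut-off.

The rule and (6) are invariant under scaling, so we take $\delta=1$ in the proofs of this section. Write $f_n=Q_nAx_0$, $T=T_M(x_0)$ and

$$b_n=\frac{\|f_n\|^2}{\lambda_n},\qquad v_n=\frac{t_n}{\lambda_n}=a_n\rho_n,\qquad e_n=b_n+v_n,\qquad r_n=\frac{b_nv_n}{e_n}.$$

Note that $b_n\le\|S_nx_0\|^2$. For given $\alpha$ let $z=\alpha/(\alpha+\lambda_n)$, and let $Z=\alpha(\alpha I+AA^*)^{-1}$ on the range of $Q_n$. Then

$$z\le Z\le\kappa_nz,\qquad (1-z)/\kappa_n\le I-Z\le1-z, \tag{9}$$

$$A(x_\alpha^n-S_nx_0)=-Zf_n+(I-Z)Q_n\xi=Q_n\xi-ZQ_ny. \tag{10}$$

We compare the error in block $n$ with

$$\ell_n(z)=z^2b_n+(1-z)^2v_n=r_n+\frac{(ze_n-v_n)^2}{e_n}. \tag{11}$$

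**Lemma 2.1**

*We have $\kappa_n^{-1}r_n\le R_n\le\kappa_n^3r_n$.*

*Proof.* By (9), the squared bias of $x_\alpha^n$ lies between $z^2b_n$ and $\kappa_n^3z^2b_n$. Its variance is the sum of $s_i^2(s_i^2+\alpha)^{-2}\langle K^2\psi_i,\psi_i\rangle$ over the block, which lies between $\kappa_n^{-1}(1-z)^2v_n$ and $\kappa_n(1-z)^2v_n$. Now minimize (11). ∎

For $n\le M$ define the deterministic counterparts of (7),

$$g_n=\min_{n\le k\le M}\frac{e_k}{a_k},\qquad u_n=\min(e_n,Da_ng_n),$$

and let $k(n)$ attain the first minimum. Put $E_n=\|x^n_{\hat\alpha_n}-S_nx_0\|^2$.

**Lemma 2.2**

*Assume $\rho_n\le D\rho_k$ for all $n\le k$. There are numbers $\beta_n\to1$, depending only on $\kappa_n$ and $\varepsilon_n$, and events $\Omega_0\subset\Omega_1\subset\dots$ with $\mathbb P(\Omega_n^c)\le\pi_n$, such that for $n\le M$*

$$E_n\le\beta_n\Bigl(r_n+\frac{(u_n-v_n)^2}{e_n}\Bigr)\quad\text{on }\Omega_n. \tag{12}$$

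*Moreover, on the whole probability space,*

$$E_n\le3D\kappa_n^3\,a_ng_n\,(1+\chi_n+\chi_{k(n)}). \tag{13}$$

*Proof.* The assumption gives $Da_ng_n\ge v_n$, so $v_n\le u_n\le e_n$. Let $\Omega_n$ be the event that

$$|\chi_k-1|\le\varepsilon_k,\qquad|\langle f_k,Q_k\xi\rangle|\le\varepsilon_k\|f_k\|\sqrt{t_k}\qquad\text{for all }k\ge n .$$

On this event $\bigl|\|Q_ky\|^2-\lambda_ke_k\bigr|\le2\varepsilon_n\lambda_ke_k$ for $k\ge n$. Hence $\hat\delta_n^2/\|Q_ny\|^2$ lies between $Da_ng_n/e_n$ and $\theta_n^2Da_ng_n/e_n$.

The choice (8) corresponds to $z=\min(1,\hat\delta_n^2/\|Q_ny\|^2)$. Thus $u_n\le ze_n\le\min(e_n,\theta_n^2u_n)$, and

$$0\le ze_n-v_n\le\theta_n^2(u_n-v_n)+\min\{b_n,(\theta_n^2-1)v_n\}.$$

Bound the last minimum by the geometric mean, and apply the triangle inequality in $\mathbb R^2$ to (11). This gives

$$\ell_n(z)\le\Bigl(\theta_n^2+\sqrt{\theta_n^2-1}\Bigr)^2\Bigl(r_n+\frac{(u_n-v_n)^2}{e_n}\Bigr).$$

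By (9), $\|Z-zI\|\le(\kappa_n-1)\min(z,1-z)$. So the norm of (10) is at most

$$\|-zf_n+(1-z)Q_n\xi\|+(\kappa_n-1)\bigl(z\|f_n\|+(1-z)\|Q_n\xi\|\bigr).$$

On $\Omega_n$ the square of the first term is at most $(1+2\varepsilon_n)\lambda_n\ell_n(z)$, and the square of the last bracket is at most twice this bound. Therefore

$$E_n\le\kappa_n\bigl(1+\sqrt2(\kappa_n-1)\bigr)^2(1+2\varepsilon_n)\,\ell_n(z),$$

which proves (12).

We always have $z^2\|Q_ny\|^2\le\hat\delta_n^2$, so the second form of (10) gives

$$E_n\le2\kappa_n\bigl(v_n\chi_n+\kappa_n^2\hat\delta_n^2/\lambda_n\bigr).$$

By the Cauchy–Schwarz inequality, $\|Q_ky\|^2\le\lambda_ke_k(1+\chi_k)$. Taking $k=k(n)$ in (7) yields $\hat\delta_n^2/\lambda_n\le D\theta_na_ng_n(1+\chi_{k(n)})$. Since $\theta_n\le3/2$ and $v_n\le Da_ng_n$, (13) follows. ∎

The second term in (12) is the cost of mistaking signal for noise. In a single block it can be much larger than $r_n$, so it has to be controlled in the sum.

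Let $\rho$ be nondecreasing. Let $\mathcal H$ be the set of sequences $h\ge\rho$ with $h_n=\rho_n$ for all large $n$. For $h\in\mathcal H$ put

$$U(h)=\sum_na_n(h_n-\rho_n),\qquad W(h)=\sum_na_n(h_n-\rho_n)\frac{\rho_n}{h_n}.$$

Both are increasing in each $h_n$. For $C>1$ put

$$F_C(h)=U(h)-CW(h)=\sum_na_n(h_n-\rho_n)\Bigl(1-\frac{C\rho_n}{h_n}\Bigr).$$

The $n$-th summand is convex in $h_n$. It is nonpositive on $[\rho_n,C\rho_n]$, and positive and increasing beyond $C\rho_n$. With $h^c_n=\max(\rho_n,c)$, the quotient in (4) is $U(h^{\rho_N})/W(h^{\rho_N})$. The next lemma shows that this one-parameter family controls all monotone sequences.

**Lemma 2.3**

*Let $\rho$ be nondecreasing and $C>\Gamma(\rho)$. There is $C_0$ such that $F_C(h)\le C_0$ for all nondecreasing $h\in\mathcal H$.*

*Proof.* If $\rho$ is bounded, then $h_n\le\sup\rho$. Only the finitely many indices with $C\rho_n<\sup\rho$ can contribute positive terms, and these terms are bounded.

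Otherwise choose $L$ such that $F_C(h^{\rho_k})\le0$ for all $k\ge L$. Fix $N$. The nondecreasing $h\in\mathcal H$ with $h_n=\rho_n$ for $n\ge N$ form a compact polytope, so the convex function $F_C$ attains its maximum at an extreme point $h$.

Split $\{0,\dots,N\}$ into the maximal intervals $[l,k]$ on which $h$ is constant. On each of them $h=\rho_k$. Indeed, otherwise $k<N$, and the common value could be moved slightly in both directions within the polytope.

Suppose that $[l,k]$ contributes a positive amount to $F_C(h)$. Then $C\rho_l<\rho_k$. The sum $F_C(h^{\rho_k})$ consists of this contribution and of the terms with $n<l$, which are positive too. Hence $k<L$. It follows that $F_C(h)\le\rho_L\sum_{n<L}a_n$, independently of $N$. ∎

Put $\Delta_n=a_n(g_n-\rho_n)$ and $R_*=\sum_{n\le M}r_n$. For nondecreasing $\rho$ we have $0\le\Delta_n\le b_n$, and $\Delta_n=u_n-v_n$ if $D=1$. Sums involving $g_n$, $\Delta_n$ or $E_n$ are always restricted to $n\le M$.

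**Lemma 2.4**

*With $\rho$, $C$ and $C_0$ as in Lemma 2.3,*

$$\sum_n\Delta_n\le CR_*+C_0+3T,\qquad \sum_n\Bigl(r_n+\frac{\Delta_n^2}{e_n}\Bigr)\le CR_*+C_0+3T. \tag{14}$$

*For every $L$ and $\omega>0$ there is $C''$, independent of $M$ and $x_0$, with*

$$\sum_{n<L}a_ng_n\le\omega\sum_n\Delta_n+C''(1+T). \tag{15}$$

*Proof.* Let $k$ minimize $b_k/a_k$ over $M'\le k\le M$, and call the minimum $\tau$. By the definition of $M'$, we have $\tau\sum_{n\le M}a_n\le2T$. Extend $g$ by $g_n=\rho_n$ for $n>M$, and set

$$h_n=\max(\rho_n,g_n-\tau)\quad(n\le k),\qquad h_n=\rho_n\quad(n>k).$$

The sequence $g_0,\dots,g_M$ is nondecreasing, and $g_k\le\rho_k+\tau$. So $h$ is nondecreasing and $\rho\le h\le g$. Moreover,

$$U(g)-U(h)\le\tau\sum_{n\le k}a_n+\sum_{k<n\le M}b_n\le3T .$$

Lemma 2.3 now gives $U(g)\le CW(g)+C_0+3T$. From $a_ng_n\le e_n$ we obtain

$$W(g)\le R_*,\qquad \sum_n\frac{\Delta_n^2}{e_n}\le\sum_n\frac{\Delta_n^2}{a_ng_n}=U(g)-W(g).$$

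Since $C>1$, both inequalities in (14) follow.

For (15), choose $L'\ge L$ with $\sum_{n<L}a_n\le\omega\sum_{n=L}^{L'}a_n$. If $M\ge L'$, the monotonicity of $g$ bounds the left side of (15) by $\omega\sum_{n=L}^{L'}(\Delta_n+v_n)$. For the finitely many $M<L'$, use $g_n\le g_M\le\rho_M+T/a_M$. ∎

These estimates give the upper bound.

**Theorem 2.5**

*Assume (5) and let $\xi$ be admissible. The scheme (2), (7), (8) with $D=1$ is stable at $\xi$ and attains every constant $C>\Gamma(\rho)$ at $\xi$.*

*If also $\sup_n\mathbb E\chi_n^2<\infty$ and $\sum_nv_n\sqrt{\pi_n}<\infty$, then for every $C>\Gamma(\rho)$ there is $C'$ such that (6) holds with $\mathbb E\|\hat x-x_0\|^2$ on the left, for all $M$, $\delta$ and $x_0$.*

*Proof.* Fix $\eta,\omega>0$. Choose $L$ with $\pi_L\le\eta/2$ and $\beta_n,\kappa_n\le1+\omega$ for $n\ge L$. By (13) and Markov's inequality, with probability at least $1-\eta$ the event $\Omega_L$ occurs and

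$$\sum_{n<L}E_n\le c\sum_{n<L}a_ng_n,\qquad c=18\eta^{-1}\sup_n\kappa_n^3 .$$

If $x_0=0$, then $g_n=\rho_n$, and (12) gives $E_n=0$ for $n\ge L$ on this event. This proves stability.

Now let $\Gamma(\rho)<C_1<C$, and write $G=C_1R_*+C_0+3T$ for the bound in (14) with the constant $C_1$. On the same event, (12) and (14) give $\sum_{n\ge L}E_n\le(1+\omega)G$. Applying (15) with $\omega/c$ in place of $\omega$ gives $\sum_{n<L}E_n\le\omega G+cC''(1+T)$. The blocks $n>M$ contribute at most $T$. Hence

$$\|\hat x-x_0\|^2\le(1+2\omega)G+(cC''+1)(1+T).$$

By Lemma 2.1, $R_*\le(1+\omega)R(x_0,1)+\sum_{n<L}v_n$. For small $\omega$ we obtain (6).

For the bound in expectation, (13) and the Cauchy–Schwarz inequality give

$$\mathbb E[E_n1_{\Omega_n^c}]\le c'(v_n+\Delta_n)\sqrt{\pi_n},$$

with $c'$ independent of $n$, $M$ and $x_0$. Enlarge $L$ so that $c'\sqrt{\pi_L}\le\omega$. The sum of these terms over $n\ge L$ is at most $\omega G+c'\sum_nv_n\sqrt{\pi_n}$. On $\Omega_n$ use (12). For $n<L$ use $\mathbb EE_n\le9\kappa_n^3a_ng_n$ and (15). The conclusion follows as before. ∎

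**Remark**

The confidence level does not deteriorate with $M$, and no condition is imposed on $x_0$. If $x_0=\Phi(A^*A)w$ with any increasing index function $\Phi$, the choices $\alpha_n\in\{0,\infty\}$ show that

$$R(x_0,\delta)\le\inf_N\Bigl(\|w\|^2\Phi^2(\lambda_N)+\delta^2\sum_{n<N}\kappa_nv_n\Bigr).$$

So for finite $\Gamma(\rho)$ and sufficiently large $M$, the scheme inherits the rates of spectral cut-off and does not saturate.

The same argument covers fluctuations of known size, although we do not claim that the resulting constant is sharp.

**Theorem 2.6**

*Assume (5). Let $\xi$ be concentrated, let $\rho_n\le D\rho_k$ for all $n\le k$, and put $\bar\rho_n=\max_{k\le n}\rho_k$. The scheme with this $D$ attains every constant $C>D^2(1+\Gamma(\bar\rho))$ at $\xi$.*

*Proof.* Define $\bar g_n$, $\bar\Delta_n$ and $\bar r_n$ with $\bar\rho$ in place of $\rho$ and with the same $b_n$. Since $\rho\le\bar\rho\le D\rho$, we have $g_n\le\bar g_n$, $\bar r_n\le Dr_n$ and

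$$u_n-v_n\le\min\{b_n,\;D\bar\Delta_n+(D^2-1)v_n\}.$$

Multiplying the two bounds gives $r_n+(u_n-v_n)^2/e_n\le D^2r_n+D\bar\Delta_n$. For $C_1>\Gamma(\bar\rho)$, (14) bounds the sum over $n\le M$ by $D^2(1+C_1)R_*+D(C_0+3T)$. Now repeat the proof of Theorem 2.5, using (13) and then (15) for $\bar g$ on the first $L$ blocks. ∎

In particular, for similar traces it suffices to know the ratio $D=d_1^2/d_0^2$.

## 3 Optimality of the constant

We first determine when $\Gamma(\rho)$ is finite, and show that bounded perturbations of $\rho$ suffice to detect it. For nondecreasing unbounded $\rho$ put

$$H(c)=\sum_{\rho_n\le c}a_n,\qquad h^{c,B}_n=\min(h_n^c,B\rho_n).$$

**Lemma 3.1**

*Assume (5) and let $\rho$ be nondecreasing and unbounded.*

*(a) $\Gamma(\rho)<\infty$ if and only if there is $B_0\ge2$ with*

$$H(B_0c)\ge2H(c)\quad\text{for all }c>0. \tag{16}$$

*(b) If $C<\Gamma(\rho)$, there is $B>1$ such that $U(h^{c,B})>CW(h^{c,B})$ for arbitrarily large $c$.*

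*Proof.* For $C>1$ consider the statement

$$\text{for every }B\ge2C,\quad F_C(h^{c,B})\le0\ \text{ for all sufficiently large }c. \tag{17}$$

We show that (17) implies both (16) and $\Gamma(\rho)\le C$.

Put $\Lambda=2C$ and $H_j=H(\Lambda^j)$. Fix an integer $J\ge12C$, and take $B=\Lambda^{J+1}$ and $c=\Lambda^j$. The $n$-th term of $F_C(h^{c,B})$ is

- nonnegative if $\rho_n\le c/B$,
- at least $ca_n/4$ if $c/B<\rho_n\le c/\Lambda$,
- at least $-Cca_n$ if $c/\Lambda<\rho_n\le c$,

and it vanishes otherwise. So (17) gives $H_{j-1}-H_{j-J-1}\le4C(H_j-H_{j-1})$ for all $j\ge j_0$. Summing over $j_0\le j\le l$ yields

$$J(H_{l-J}-H_{j_0})\le4CH_l .$$

Since $H_l\to\infty$, we get $H_l\ge2H_{l-J}$ for large $l$. Hence $H(\Lambda^{J+1}c)\ge2H(c)$ for large $c$. As $H$ vanishes below $\rho_0$ and tends to infinity, enlarging the factor gives (16).

Next take $B=B_0^{k+1}$ with $k$ large. From (16) and $U(h^c)\ge\frac c2H(c/B_0)$ we obtain

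$$U(h^c)-U(h^{c,B})\le cH(c/B)\le2^{1-k}U(h^c).$$

Together with (17) and $W(h^{c,B})\le W(h^c)$, this gives $(1-2^{1-k})\Gamma(\rho)\le C$. Letting $k\to\infty$ proves $\Gamma(\rho)\le C$.

Part (b) follows for $C>1$, and it is trivial for $C\le1$.

For (a), let first $\Gamma(\rho)<C<\infty$. Then $F_C(h^c)\le0$ at $c=\rho_N$ for large $N$. By convexity between consecutive values of $\rho$, this holds for all large $c$. For $B\ge2C$ we have $F_C(h^{c,B})\le F_C(h^c)$ term by term. So (17) holds, and with it (16).

Conversely, assume (16). The indices with $\rho_n>c/2$ contribute at most twice as much to $U(h^c)$ as to $W(h^c)$. The others contribute to $U(h^c)$ at most

$$cH(c/2)\le2c\bigl(H(c/2)-H(c/(2B_0))\bigr).$$

Each index counted on the right contributes at least $ca_n/(4B_0)$ to $W(h^c)$. Hence $\Gamma(\rho)\le8B_0$. ∎

The lower bound reads the same data in two ways: as signal plus noise, and as pure noise. This device is classical, see [Bak84] and, for variance estimation, [WBCL08]. Here the second reading is built from the extremal sequences of Lemma 3.1.

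**Theorem 3.2**

*Assume (5) and let $\xi$ be admissible with unbounded $\rho$. For every $0<C<\Gamma(\rho)$ there is an admissible noise $\xi'$, with traces similar to those of $\xi$, such that no method is stable at $\xi'$ and attains the constant $C$ at $\xi$. The same holds if (6) is required in expectation. If $\xi$ is Gaussian, so is $\xi'$.*

*Proof.* *Step 1: the traces of $\xi'$.* Choose $C<C_1<C_2<\Gamma(\rho)$, and take $B$ from Lemma 3.1(b) for $C_2$. Note that

$$BW(h^{c,B})\ge U(h^{c,B})\ge(B-1)\sum_{\rho_n\le c/B}v_n\to\infty\qquad(c\to\infty).$$

We construct $\rho'$ with $\rho\le\rho'\le B\rho$ in stages, starting from $L_1=0$. Suppose that $\rho'_n$ is defined for $n<L_j$. Let $h$ equal $\rho'$ on these indices and $h^{c,B}$ on the others. Then $U(h)$ and $W(h)$ differ from $U(h^{c,B})$ and $W(h^{c,B})$ by at most $B\sum_{n<L_j}v_n$. So we can choose $c=c_j$ such that $U_j=U(h)$ and $W_j=W(h)$ satisfy

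$$W_j\ge j,\qquad U_j\ge C_1W_j . \tag{18}$$

Choose $M_j$ so large that $M_j'\ge L_j$ and $\rho_{M_j'}\ge c_j$. Set $\rho'_n=h_n$ for $L_j\le n\le M_j$, and put $L_{j+1}=M_j+1$.

Then $\rho'_n=\rho_n$ for $M_j'\le n\le M_j$. In particular, $\rho'$ is nondecreasing across the stages as well as within them. The numbers $U_j$ and $W_j$ are the sums over $n\le M_j$ of $a_n(\rho'_n-\rho_n)$ and of $a_n(\rho'_n-\rho_n)\rho_n/\rho'_n$.

*Step 2: the noise $\xi'$.* Let $\xi^*$ be an independent copy of $\xi$, and put

$$\xi'=\xi+\sum_n\gamma_nQ_n\xi^*,\qquad\gamma_n=(\rho_n'/\rho_n-1)^{1/2}.$$

The $\gamma_n$ are bounded, so $\xi'$ has a bounded covariance operator. Its block traces are $t_n'=(1+\gamma_n^2)t_n=\rho_n'\tilde t_n\in[t_n,Bt_n]$.

Let $\varepsilon\le1$ and $\chi_n^*=\|Q_n\xi^*\|^2/t_n$. Outside an event of probability at most $3p_n(\varepsilon)$, both $\chi_n$ and $\chi_n^*$ are within $\varepsilon$ of one, and

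$$|\langle Q_n\xi,Q_n\xi^*\rangle|\le\varepsilon\sqrt{t_n}\,\|Q_n\xi^*\|.$$

For the last bound we condition on $\xi^*$. It follows that $\bigl|\|Q_n\xi'\|^2-t_n'\bigr|\le3\varepsilon t_n'$. For a unit vector $f$ we have $|\langle f,Q_n\xi'\rangle|\le\varepsilon(1+\gamma_n)\sqrt{t_n}\le3\varepsilon\sqrt{t_n'}$ outside an event of probability at most $2p_n(\varepsilon)$. The quantities $p_n'$ of $\xi'$ therefore satisfy $p_n'(3\varepsilon)\le5p_n(\varepsilon)$, and $\xi'$ is admissible.

*Step 3: the two readings.* Take $\delta=1$ and $M=M_j$, and consider the random solution

$$X_j=\sum_{n\le M_j}\gamma_nA^{-1}Q_n\xi^*.$$

It is independent of $\xi$, and $T_{M_j}(X_j)=0$. The observed blocks of $AX_j+\xi$ coincide with those of $\xi'$. Let $\hat x_j$ be the output of a method on these data.

For $x_0=X_j$ and $n\le M_j$ we have

$$b_n=\chi_n^*a_n(\rho_n'-\rho_n),\qquad r_n\le\max(1,\chi_n^*)\,a_n(\rho_n'-\rho_n)\rho_n/\rho_n'.$$

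By the Borel–Cantelli lemma, $\chi_n^*\to1$ almost surely. With Lemma 2.1 and $U_j,W_j\to\infty$, this shows that almost surely

$$\|X_j\|^2\ge(1-o(1))U_j,\qquad R(X_j,1)\le(1+o(1))W_j . \tag{19}$$

Fix $C<C_3<C_1$. Suppose that the method attains $C$ at $\xi$, in probability or in expectation. Then (6) holds, with $C_3$ in place of $C$ and some $C'$, with probability at least some fixed $\eta_0>0$. In the case of expectation this follows from Markov's inequality. Conditioning on $\xi^*$, we get

$$\mathbb P\{\|\hat x_j-X_j\|^2\le C_3R(X_j,1)+C'\}\ge\eta_0 .$$

If the method is also stable at $\xi'$, there is $C''$ with $\mathbb P\{\|\hat x_j\|\le C''\}\ge1-\eta_0/2$ for all $j$. Hence, for every $j$,

$$\|X_j\|\le C''+\bigl(C_3R(X_j,1)+C'\bigr)^{1/2}$$

with probability at least $\eta_0/2$. By (18) and (19), this probability tends to zero, a contradiction. ∎

**Remark**

The competing method may know $\delta$ and both noise distributions. It only lacks the knowledge of which of the two is present. A known source condition $x_0=\Phi(A^*A)w$, $\|w\|\le1$, does not help either. One replaces $(X_j,1)$ by $(\delta_jX_j,\delta_j)$, with $\delta_j$ so small that $\delta_jX_j$ satisfies the condition with probability tending to one. Note also that the proof uses nothing about $M'$ except $M'\le M$ and $M'\to\infty$.

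The theorem also shows that similarity with unspecified constants is not enough information.

**Corollary 3.3**

*Assume (5), and let $\xi$ be concentrated with $\sum_nv_n=\infty$. A method that is stable at every concentrated noise with traces similar to those of $\xi$ attains no finite constant at $\xi$.*

*Proof.* Put $V_n=\sum_{k\le n}v_k$, and apply Theorem 3.2 with the approximate traces $t_n/V_n$. By the remark, we may keep the original $M'$. Now $\rho_n=V_n$ and $a_n=v_n/V_n$, and $\sum_na_n=\infty$ by the Abel–Dini theorem. For $c\ge v_0$ we have $H(c)\le1+\log(c/v_0)$. So (16) fails and $\Gamma(\rho)=\infty$. ∎

## 4 Examples

Let $\xi$ be Gaussian, and let $N_n=t_n/\|Q_nK^2Q_n\|$ be the effective rank of block $n$. Lemma 1 of [LM00], applied to the eigenvalues of $Q_nK^2Q_n$, gives

$$\mathbb P\bigl\{|\chi_n-1|\ge2\sqrt{x/N_n}+2x/N_n\bigr\}\le2e^{-x}\qquad(x>0).$$

With the Gaussian tail bound, it follows that $p_n(\varepsilon)\le4\exp(-\varepsilon^2N_n/16)$ for $\varepsilon\le1$.

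Take $\varepsilon_n=1/(10+\log(n+1))$, and assume that $N_n$ grows at least like some positive power of $n$. This permits strong correlations. Then $\xi$ is concentrated. If $v_n$ grows at most polynomially, Theorem 2.5 also holds in expectation.

**Power laws.** Let $s_i=i^{-\nu}$ and $m_n=n^2$. Let the diagonals of $K^2$ and $\widetilde K^2$ be $i^{-\sigma}$ and $i^{-\tilde\sigma}$, where $0\le\sigma<\tilde\sigma<2\nu+1$. Put $a=2\nu+1-\tilde\sigma$ and $d=\tilde\sigma-\sigma$. Then $\rho_n$ is a weighted mean of $i^d$ over block $n$, so it increases. After normalization the sums in (4) are Riemann sums, and

$$\Gamma=\frac{\int_0^1s^{a-1}(1-s^d)\,ds}{\int_0^1s^{a+d-1}(1-s^d)\,ds}=1+\frac{2(\tilde\sigma-\sigma)}{2\nu+1-\tilde\sigma}.$$

At $\tilde\sigma=2\nu+1$ the function $H$ grows logarithmically, and $\Gamma=\infty$.

**Geometric growth.** Let $\rho$ be nondecreasing, with $a_{n+1}/a_n\to q>1$ and $\rho_{n+1}/\rho_n\to\mu\ge1$. Geometric growth of $a_n$ is typical of downward continuation on the sphere, where one block per degree gives $m_n=n^2$ and $\kappa_n=1$. For $\mu>1$, dominated convergence gives

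$$\Gamma=\frac{\sum_{j\ge1}q^{-j}(1-\mu^{-j})}{\sum_{j\ge1}(q\mu)^{-j}(1-\mu^{-j})}=\frac{q\mu-\mu^{-1}}{q-1}. \tag{20}$$

For $\mu=1$ we have $\Gamma=1$, even if $\rho$ is unbounded. Indeed, the reciprocal of the quotient in (4) is a weighted mean of the numbers $\rho_n/\rho_N$, with weights $a_n(\rho_N-\rho_n)$. For small fixed $\omega>0$, the number of indices with $1-2\omega<\rho_n/\rho_N\le1-\omega$ tends to infinity. Since $a_n$ grows geometrically, the relative weight of all earlier indices tends to zero. The mean is therefore at least $1-2\omega-o(1)$.

**The model of [BP05].** Let $s_i=i^{-4.5}$. On $2^l\le i<2^{l+1}$ let the true and the assumed variances be $4^{-l}$ and $p^{-l}$, for all $l\ge0$. To obtain $\kappa_n\to1$, split the $l$-th dyadic block into $2^{\lfloor l/2\rfloor}$ equal parts. On these parts $\rho_n=(p/4)^l$, and their weights $a_n$ add up asymptotically to a constant times $(1024/p)^l$. Grouping equal values of $\rho$ in (4), we can use (20) with $q=1024/p$ and $\mu=p/4$:

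$$\Gamma=\frac{256p-4}{1024-p}\qquad(4\le p<1024).$$

| $p$ | 4 | 4.5 | 5 | 5.5 | 1024 |
|---|---|---|---|---|---|
| $\Gamma$ | 1 | 1.126 | 1.252 | 1.378 | $\infty$ |

The last entry follows from Lemma 3.1(a).

### 4.1 Discussion

- Under our assumptions the size of the misestimation is not decisive. An unbounded monotone factor may leave the leading constant at one. A bounded factor of unknown size and shape excludes every finite constant, by Corollary 3.3.
- With rule (7), it is safer to let $\widetilde K$ decay too fast than too slowly. Multiplying $\tilde t_n$ by a decreasing sequence can make $\rho$ monotone. As long as (5) is kept, (4) gives the cost of this precaution.
- The number $\Gamma$ is a leading constant. The constant $C'$ in (6) depends on $C$, $\eta$, the operator, the blocks, the tolerances, $\widetilde K$ and the noise distribution, and we have not optimized it. The table is therefore an evaluation of (4), and not a prediction for the 255-dimensional simulation in [BP05].
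- We have treated data in the singular basis of $A$. General designs, and the sharp constant in Theorem 2.6, remain open.
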